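# Offline Steiner Forest Leasing with Uniform Costs: An $O((\log\log N)^8)$-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Steiner Forest Leasing, given pairs of vertices must be connected on given days, and edges can be leased for $K$ different durations. We study the offline problem with uniform costs, where a lease costs the length of the edge times a factor that depends only on the duration. The best known approximation ratio on $n$ vertices is $O(\log n)$, obtained by embedding the graph in a random tree. We give a randomized polynomial-time algorithm with expected ratio $O((\log K+\log\log n)^8)$. For any number of lease types it achieves $O((\log\log N)^8)$, where $N$ is the input size. The same bounds hold for $K$-stage stochastic Steiner Forest, provided that the scenario tree is given explicitly and inflation affects all edges equally. The algorithm first solves a covering problem with no connectivity constraints between its pieces. It then connects the pieces, after copying a random selection of them to longer leases.

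**Keywords.** Leasing, Steiner Forest, Steiner Tree, Multistage Stochastic Optimization, Approximation Algorithms

# 1 Introduction

Steiner Forest is a basic infrastructure problem: we buy edges of a graph so that given pairs of vertices become connected. It has a 2-approximation algorithm [1, 8]. When the pairs change over time, it is natural to lease edges instead of buying them. A short lease serves few demands, while a long one is expensive and must be shared among the demands of many days. The routes and the durations therefore have to be chosen together.

The same difficulty appears when time is replaced by uncertainty. In multistage stochastic optimization, an edge bought early is cheap and is shared among many scenarios. An edge bought late serves only a few scenarios, at an inflated price.

Meyerson [15] introduced Steiner Forest Leasing. On a tree, the problem splits into one Parking Permit instance per edge, so tree embeddings [7] give an offline ratio of $O(\log n)$. Anthony and Gupta [3] reduced leasing to multistage stochastic optimization. Combined with [12, 13], their reduction gives $O(K)$ for Steiner Tree Leasing, the case where all pairs share a root. The dependence on $K$ has been removed for Facility Leasing [17] and for multistage Set Cover and Vertex Cover [5]. For Steiner Forest, Gupta and Kumar [10] obtained a constant ratio with two stages. To our knowledge, nothing better than $O(\log n)$ was known for three or more stages or lease types.

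The thesis of Koutris [14] surveys this area. It asks how much the leasing framework increases the approximation factor of a problem, and how leasing relates to stochastic optimization and to buy-at-bulk design. Our contribution to these questions is the following.

- We approximate offline Steiner Forest Leasing with uniform costs within $O((\log K+\log\log n)^8)$ in expectation. For arbitrary $K$, we achieve $O((\log\log N)^8)$, where $N$ is the input size. When $N$ is polynomial in $n$, this is an exponential improvement.
- We obtain the same bounds for multistage stochastic Steiner Forest on an explicit scenario tree. The inflation may depend on the scenario, but not on the edge.
- As a consequence, leasing is much easier to approximate than multicommodity buy-at-bulk design. Even with uniform costs, the latter is hard to approximate within $\log^{1/4-\varepsilon}n$, unless NP has randomized quasi-polynomial-time algorithms [2].

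A tree embedding loses $\log n$ because it pays for a long path again at every distance scale. We avoid this in two phases. The first phase leases paths, called *pieces*. It requires only that each endpoint of a demand have, at each relevant scale, a piece of at least that size nearby. One piece can thus serve many scales. This relaxation resembles the Sum-Radii Leasing problem of [14], with elongated clusters.

The second phase connects nearby pieces. The obstacle here is a large piece with a short lease that passes many small pieces with long leases. Connecting it to all of them can again cost $\log n$ times its size. We let the small pieces pay for random copies of parts of the large one.

Several ingredients come from earlier work. The idea of sampling at a doubly logarithmic rate in order to defeat logarithmically many scales appears in the inventory algorithms of Bosman and Olver [4]. Connecting objects whose distance is comparable to their own scale is central to the Steiner Forest algorithms of Gupta and Kumar [10, 11]. Lemma 3.3.1 is a filtering argument of the kind used in [9]. Section 4.2 adapts the random shifts of [16, 6]. We also use the greedy selection from Vitali's covering lemma twice.

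Chapter 2 describes a framework containing both problems. Chapters 3 and 4 present the two phases, and Chapter 5 combines them.

# 2 The Framework

## 2.1 Definition

We work with *points* of a metric space and *nodes* of a rooted forest. For nodes $u,v$ we write $u\prec v$ if $u$ is a proper ancestor of $v$, and $u\preceq v$ if $u\prec v$ or $u=v$. The *height* of the forest is the largest number of nodes on a path from a root to a leaf.

**Definition 2.1.1** (Hierarchical Steiner Forest). *We are given a metric $(V,d)$ on $n$ points and a rooted forest $\mathcal T$ of height at most $K$. Each node $v$ has a weight $w(v)>0$ and a set $D_v$ of pairs of points. A solution buys a set $F_v$ of edges at each node, so that $\bigcup_{u\preceq v}F_u$ connects every pair in $D_v$. Its cost is $\sum_v w(v)\,d(F_v)$, where $d(F_v)$ is the total length of $F_v$.*

We denote the optimum by OPT. We assume that $K,n\ge2$ and, by scaling, that distinct points are at distance greater than 8. The distance between two sets of points is the least distance between their members. Logarithms are to base 2, except for $\ln$. Throughout,
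$$b=\lceil\log n\rceil+1,\qquad L=2b,\qquad \ell=\lceil\log (KL)\rceil .$$
Thus $\ell\ge3$, and $\ell=O(\log K+\log\log n)$ for $n\ge4$.

## 2.2 Examples

In both examples we replace the input graph by its shortest-path metric. This is valid because costs are proportional to lengths.

### 2.2.1 Steiner Forest Leasing

The input lists pairs of vertices, each with a day on which it must be connected. A lease of type $k\in\{1,\dots,K\}$ for an edge $e$ may start on any day, lasts $l(k)$ days, and costs $c_k\,d(e)$. A set of vertices that must be mutually connected can be expressed by pairs. The following reduction is the interval model of [15, 3].

**Lemma 2.2.1.** *Steiner Forest Leasing with $K$ lease types reduces to Hierarchical Steiner Forest of height at most $K$, with a loss of a factor 3.*

*Proof.* Round each duration down to a power of two $l'(k)$, and keep the cheapest type for each rounded duration. The nodes are the blocks of days $[jl'(k),(j+1)l'(k))$ that contain a demand, ordered by inclusion. A block of type $k$ has weight $c_k$. Each demand is placed at the shortest block containing its day.

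A purchase at a block can be realized by one lease of the same cost. Conversely, a lease of type $k$ meets at most three blocks of length $l'(k)$, and we can buy its edge at each of them. □

### 2.2.2 Multistage Stochastic Steiner Forest

Here $\mathcal T$ is a scenario tree with $K$ stages, given explicitly. A random process descends from the root and reaches node $v$ with probability $p_v$. An edge $e$ bought at $v$ costs $\sigma_v\,d(e)$, and the pairs are revealed at the leaves. Minimizing the expected cost is exactly Definition 2.1.1 with $w(v)=p_v\sigma_v$.

## 2.3 The Structure of the Problem

We next show that the height never needs to be more than logarithmic.

**Lemma 2.3.1** (Height Reduction). *We may assume that $\mathcal T$ has height at most $\log|\mathcal T|+1$, with a loss of a factor 4.*

*Proof.* We first make the weights decrease geometrically. Keep the roots and scan the other nodes from the top. If $u$ is the nearest kept proper ancestor of $v$, keep $v$ when $w(v)\le w(u)/2$. Otherwise, merge $v$ into $u$ and move its demands there. Moving the purchases of a solution in the same way preserves feasibility and at most doubles the cost. Conversely, a solution of the new instance is feasible for the old one.

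Next, decompose the forest into heavy paths [18]: each path continues from a node to a child with the largest subtree. The new parent of $v$ is the old parent of the first node on the heavy path of $v$. If that first node is a root, then $v$ becomes a root. The new height is at most $\log|\mathcal T|+1$. New ancestors are old ancestors, so new solutions are feasible for the old instance.

Given an old solution, copy each $F_u$ to all nodes below $u$ on its heavy path. The result is feasible for the new instance. Since the weights at least halve along the path, the cost at most doubles. □

# 3 Covering with Pieces

In this chapter we define the covering problem, bound its linear relaxation in terms of OPT, and round the relaxation.

## 3.1 Definition

A *scale* is one of the numbers $1,2,4,\dots$. A *piece* $Q$ has a *size* $|Q|$, which is a scale, and consists of a nonempty sequence of points $x_1,\dots,x_k$ with positions
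$$0\le p_1\le\dots\le p_k<|Q|,\qquad d(x_i,x_{i+1})\le p_{i+1}-p_i .$$
In particular, the path $x_1\cdots x_k$ has length less than $|Q|$. A single point can form a piece of any size. For a family $\mathcal Q$ of pieces, $\|\mathcal Q\|$ denotes the sum of their sizes.

A *requirement* is a triple $(v,s,\delta)$, where $s$ belongs to a pair $\{s,s'\}\in D_v$ and $\delta\le d(s,s')$ is a scale. A scale $M$ is *admissible* for $\delta$ if $\delta\le M\le n\delta$. Each scale has at most $L$ admissible scales, and is admissible for at most $L$ scales.

**Definition 3.1.1.** *A* cover *assigns a family $\mathcal P_u$ of pieces to each node $u$. For every requirement $(v,s,\delta)$, there must be a node $u\preceq v$ and a piece $Q\in\mathcal P_u$ such that $|Q|$ is admissible for $\delta$ and $d(s,Q)\le8\delta$. The* weight *of the cover is $\sum_u w(u)\|\mathcal P_u\|$.*

## 3.2 A Linear Program

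For each scale $M\le2n\operatorname{diam}(V)$, let $G_M$ be the complete graph on $V$ with lengths $d$, together with a sink $r$. The sink is joined to every point by an edge of length $M$. For a vector $z$ of capacities on $G_M$, let $c(z)$ be the sum of capacity times length over all edges. Let $B(s,\delta)$ be the closed ball of radius $\delta$ around $s$ in $V$.

The program has a capacity vector $z_{u,M}\ge0$ for each node $u$ and scale $M$. It also has a variable $a_{u,M}(s,\delta)\in[0,1]$ whenever $M$ is admissible for $\delta$.
$$
\begin{aligned}
\min\quad&\sum_{u,M}w(u)\,c(z_{u,M})\\
\text{subject to}\quad&z_{u,M}\text{ supports a flow of value }a_{u,M}(s,\delta)\text{ from }B(s,\delta)\text{ to }r&&\forall u,M,s,\delta\\
&\sum_{u\preceq v}\sum_M a_{u,M}(s,\delta)\ge1&&\forall\text{ requirements }(v,s,\delta).
\end{aligned}
\tag{3.1}
$$
With explicit flow variables, this program has polynomial size. Let LP be its value.

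Each flow in (3.1) uses the capacities of a single node. A route in the optimal solution may instead alternate between edges bought at many nodes. The next lemma shows that this freedom gains little.

**Lemma 3.2.1.** $\mathrm{LP}=O(\ell)\cdot\mathrm{OPT}$.

*Proof.* Let $(F^*_u)$ be optimal. For each requirement $(v,s,\delta)$, take a simple path in $\bigcup_{u\preceq v}F^*_u$ from $s$ to a partner at distance at least $\delta$. Label each of its edges with one node $u\preceq v$ that bought it. Let $P$ be the shortest initial part of this path with $\operatorname{len}(P)\ge\delta$. Every edge of $P$ has an endpoint in $B(s,\delta)$. Let $\theta_u(P)$ be the fraction of the length of $P$ that is labelled $u$, so that $\sum_{u\preceq v}\theta_u(P)=1$.

Fix a node $u$ and a power of two $\theta\in[1/(4K),1]$. Scan the paths with $\theta_u(P)\ge\theta$ in order of decreasing length. Keep a path if its edges labelled $u$ are disjoint from the edges labelled $u$ of the paths already kept. The kept paths have total length at most $d(F_u^*)/\theta$.

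For each kept path $P'$, let $M$ be the least scale with $M\ge\operatorname{len}(P')$. We add capacity as follows.

- In $z_{u,M}$, add $\theta$ to the edges of $P'$ and to the sink edge of one of its points.
- In $z_{u,M'}$, for every scale $M'\le M/n$, add $\theta$ to the sink edges of all points of $P'$.

The added capacity has length-weighted total at most $\theta(\operatorname{len}(P')+M+2M)\le7\theta\operatorname{len}(P')$. Summing over the kept paths, the $O(\ell)$ values of $\theta$, and the nodes, we obtain an objective value of $O(\ell)\cdot\mathrm{OPT}$.

Now consider a requirement $(v,s,\delta)$ with path $P$, and a node $u$ with $\theta_u(P)\ge1/(2K)$. Let $\theta$ be $\theta_u(P)$ rounded down to a power of two. Some kept path $P'$ for $(u,\theta)$ is at least as long as $P$ and shares an edge with it. Hence $P'$ meets $B(s,\delta)$, and its scale $M$ is at least $\delta$.

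If $M\le n\delta$, then $z_{u,M}$ supports a flow of value $\theta$ from $B(s,\delta)$ to $r$. Otherwise $z_{u,\delta}$ does. In both cases we have a flow of value at least $\theta_u(P)/2$ at an admissible scale.

The nodes with $\theta_u(P)\ge1/(2K)$ account for at least half of $P$, so these flow values add up to at least $1/4$. Multiply all capacities by 4, and set each variable $a$ to the smaller of 1 and the corresponding maximum flow. This gives a feasible solution of (3.1). □

## 3.3 Rounding

We use one standard fact [8]. If capacities $z$ support a unit flow from each of a set of terminals to $r$, then a tree of length at most $2c(z)$ containing $r$ and the terminals can be found in polynomial time.

**Lemma 3.3.1.** *Let $z$ be a capacity vector on $G_M$. Let $\mathcal B$ be a set of pairs $(s,\delta)$ with $\delta\le M$, such that $z$ supports a unit flow from each $B(s,\delta)$ to $r$.*

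*(a) If $d(s,s')>2\delta+2\delta'$ for all distinct $(s,\delta),(s',\delta')\in\mathcal B$, then $\sum_{(s,\delta)\in\mathcal B}\delta\le c(z)$.*

*(b) In any case, we can compute pieces of size $M$, of total size at most $8c(z)$, such that each $(s,\delta)\in\mathcal B$ has a piece within distance $4\delta$ of $s$.*

*Proof.* (a) Define $\varphi_s(x)=\min\{\delta,\max\{0,2\delta-d(s,x)\}\}$ and $\varphi_s(r)=0$. This function equals $\delta$ on $B(s,\delta)$. The unit flow therefore gives
$$\sum_{xy}z(xy)\,|\varphi_s(x)-\varphi_s(y)|\ge\delta .$$
It suffices to show that $\sum_s|\varphi_s(x)-\varphi_s(y)|$ is at most the length of the edge $xy$.

The functions have disjoint supports, are 1-Lipschitz, and are bounded by $M$. This settles every edge for which at most one term is nonzero. In the remaining case, $x$ and $y$ lie in the supports of two different functions $\varphi_s$ and $\varphi_{s'}$. The sum is then at most $2\delta+2\delta'-d(s,x)-d(s',y)\le d(x,y)$.

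(b) Scan $\mathcal B$ in order of increasing $\delta$, keeping a pair if it satisfies the condition of (a) with all pairs already kept. For every $(s,\delta)\in\mathcal B$, some kept center is within $4\delta$ of $s$.

Extend the flow of each kept ball so that it starts at the center. The additional capacity costs at most $\delta$ per ball, and at most $c(z)$ in total by (a). Hence we can find a tree of length at most $4c(z)$ containing $r$ and the kept centers.

Delete $r$ from this tree. Each remaining component, of length $x$ say, was attached by an edge of length $M$. Its points can be visited by a path of length at most $2x$, which we cut into at most $2x/M+1$ pieces of size $M$. Their total size is at most $2(x+M)$, and summing over the components proves the claim. □

Let $\theta_0=2^{-\ell-1}$. We obtain $\bar a_{u,M}(s,\delta)$ by rounding $a_{u,M}(s,\delta)$ down to a power of two, and replacing the result by 0 if it is below $\theta_0$. Put
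$$A_v(s,\delta)=\sum_{u\preceq v}\sum_M\bar a_{u,M}(s,\delta).$$
This sum has at most $KL\le2^\ell$ terms. Hence $A_v(s,\delta)\ge1/4$ for every requirement $(v,s,\delta)$.

**Algorithm 1: Cover.** Solve (3.1), and then perform two steps.

1. For each $u$, each $M$, and each power of two $\theta\in[\theta_0,1]$, apply Lemma 3.3.1(b) to $z_{u,M}/\theta$ and the pairs with $a_{u,M}(s,\delta)\ge\theta$. Independently, with probability $\min\{1,8\ell\theta\}$, add the whole resulting family to $\mathcal P_u$.
2. For each $u$, each $\delta$, and each $M$ admissible for $\delta$, consider the points $s$ with $\bar a_{u,M}(s,\delta)>0$ and $A_u(s,\delta)\ge1/4$. Choose a maximal subset $Y$ of them with pairwise distances greater than $4\delta$. Call $y\in Y$ *missed* if step 1 placed no piece of size admissible for $\delta$ within $4\delta$ of $y$ at any node $t\preceq u$. For each missed $y$, add the one-point piece $y$ of size $\delta$ to $\mathcal P_u$.

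**Theorem 3.3.2.** *Algorithm 1 always returns a cover, and its expected weight is $O(\ell^3)\cdot\mathrm{OPT}$.*

*Proof.* Given a requirement $(v,s,\delta)$, let $u\preceq v$ be the deepest node with $\bar a_{u,M}(s,\delta)>0$ for some $M$. Then $A_u(s,\delta)=A_v(s,\delta)\ge1/4$, so $s$ is within $4\delta$ of a point $y$ of the corresponding set $Y$. Whether or not $y$ is missed, some node $t\preceq u$ has a piece of admissible size within $4\delta$ of $y$. Thus the output is a cover.

In step 1, each triple $(u,M,\theta)$ adds expected total size at most $8\ell\theta\cdot8c(z_{u,M})/\theta$. There are $\ell+2$ values of $\theta$, so this step has expected weight $O(\ell^2)\cdot\mathrm{LP}$.

In step 2, Lemma 3.3.1(a) gives $|Y|\,\delta\le c(z_{u,M})/\theta_0$. If $y$ is missed, then none of the families with parameters $(t,M',\bar a_{t,M'}(y,\delta))$, for $t\preceq u$, was selected. This has probability at most $e^{-8\ell A_u(y,\delta)}\le e^{-2\ell}$. Each $M$ is admissible for at most $L\le2^\ell$ scales. Hence step 2 has expected weight at most $2^{2\ell+1}e^{-2\ell}\,\mathrm{LP}\le2\,\mathrm{LP}$. Lemma 3.2.1 completes the proof. □

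# 4 Connecting the Pieces

Call two pieces $Q,Q'$ *close* if
$$d(Q,Q')\le24\min\{|Q|,|Q'|\}.$$
In this chapter we are given families $\mathcal P_u$ of pieces whose sizes lie among $L$ consecutive scales $\delta_0,2\delta_0,\dots,2^{L-1}\delta_0$. We consider no scale below $\delta_0$. Our goal is to buy edges so that, for every node $v$, any two close pieces at nodes $\preceq v$ are connected by edges bought at nodes $\preceq v$.

For a scale $\delta\le|Q|$, divide $[0,|Q|)$ into consecutive *windows* of length $\delta$. The points of $Q$ in a nonempty window form a *$\delta$-segment*, which we regard as a piece of size $\delta$. The windows of two segments of $Q$ are nested or disjoint, and all segments of $Q$ together have total size at most $L|Q|$.

Let $\Sigma$ be the collection of all segments of all input pieces. It has polynomial size, contains the input pieces, and contains every segment of each of its members.

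We use the parameters
$$R=4\ell+26,\qquad\lambda=(2\ell+2)R,\qquad\Gamma=\text{the power of two in }[3\lambda L,\,6\lambda L).$$
Thus $\lambda=O(\ell^2)$ and $\log\Gamma=O(\ell)$.

## 4.1 Upgrading Segments

A piece $h$ is a *hair* of $\tau\in\Sigma$ if
$$|h|\le|\tau|/\Gamma\qquad\text{and}\qquad d(h,\tau)\le\lambda|h|.$$
If $\tau$ and $\tau'$ have a common hair $h$, then
$$d(\tau,\tau')\le(2\lambda+1)|h|\le|\tau|/L.\tag{4.1}$$

Each node will add copies of segments that have many hairs at that node. The copies can themselves be hairs, so we repeat the process in rounds, at a rate low enough for the total size to stay bounded. Every piece also receives a *rank* in $\{0,\dots,\ell\}$. Input pieces have rank 0, and for $g\ge1$ we set
$$\beta_g=\frac{2^{-g}}{10\ell}.$$

**Algorithm 2: Upgrade.** Each node $u$ runs the following procedure with its own independent coins. Start with $\mathcal P_u^0=\mathcal P_u$. For $j=0,\dots,L-1$, form $\mathcal P_u^{j+1}$ as follows.

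1. For $\tau\in\Sigma$, let $m_u^j(\tau)$ be the total size of the hairs of $\tau$ in $\mathcal P_u^j$, divided by $|\tau|$.
2. For each power of two $\theta\in[2^{-\ell},2^{3\ell}]$, scan the segments with $m_u^j(\tau)\ge\theta$ in order of decreasing size. Keep a segment if it shares no hair in $\mathcal P_u^j$ with a segment already kept. Let $\mathcal V_\theta$ be the family of kept segments.
3. For each such $\theta$ and each $g\in\{1,\dots,\ell\}$, toss a coin that succeeds with probability $\min\{1,\beta_g\theta\}$. On success, add a copy of each member of $\mathcal V_\theta$ to $\mathcal P_u^{j+1}$, with rank $g$.

Pieces in $\mathcal P_u^j$ have size at least $\Gamma^j\delta_0$, so $\mathcal P_u^L$ is empty. Each round adds polynomially many pieces. From now on, the *pieces at $u$* are the members of all the families $\mathcal P_u^j$.

**Lemma 4.1.1.** *For each $g\in\{0,\dots,\ell\}$, the pieces of rank $g$ at $u$ have expected total size at most $2^{-g}\|\mathcal P_u\|$.*

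*Proof.* The members of $\mathcal V_\theta$ have disjoint sets of hairs, so $\|\mathcal V_\theta\|\le\|\mathcal P_u^j\|/\theta$. There are at most $5\ell$ values of $\theta$. Given $\mathcal P_u^j$, the pieces of rank $g\ge1$ in $\mathcal P_u^{j+1}$ therefore have expected total size at most
$$5\ell\beta_g\|\mathcal P_u^j\|=2^{-g-1}\|\mathcal P_u^j\|.$$
Summing over $g$ and using induction gives $\mathbb E\|\mathcal P_u^j\|\le2^{-j}\|\mathcal P_u\|$. Summing the displayed bound over $j$ then proves the lemma for $g\ge1$. The case $g=0$ is immediate. □

We say that $\tau\in\Sigma$ is *$g$-sheltered at $v$* if some piece $Q'$ at a proper ancestor of $v$ satisfies
$$\operatorname{rank}(Q')>g,\qquad|Q'|\ge|\tau|,\qquad d(\tau,Q')\le|\tau|/L.$$
Let $m_v(\tau)=\sum_{u\prec v}\sum_jm_u^j(\tau)$. Thus $m_v(\tau)|\tau|$ is the total size of the hairs of $\tau$ at proper ancestors of $v$. We now show that a segment with many such hairs is almost always sheltered.

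**Lemma 4.1.2.** *For every $v$, every $\tau\in\Sigma$, every $g<\ell$ and every $y\ge0$,*
$$\Pr[\tau\text{ is not $g$-sheltered at }v\text{, and }m_v(\tau)\ge1+y]\le e^{-\beta_{g+1}y/2}.$$

*Proof.* Write $\beta=\beta_{g+1}$. Reveal the rounds $(u,j)$ with $u\prec v$ one at a time, in increasing order of $j$ at each node. The value $m=m_u^j(\tau)$ is known before the coins of its round are tossed. Call the round *significant* if $m\ge2^{-\ell}$. There are at most $KL\le2^\ell$ rounds, so the others contribute at most 1 to $m_v(\tau)$.

In a significant round, let $\theta$ be the largest power of two with $\theta\le\min\{m,2^{3\ell}\}$. The family $\mathcal V_\theta$ contains a segment of size at least $|\tau|$ that shares a hair with $\tau$, possibly $\tau$ itself. By (4.1), if the coin for $(\theta,g+1)$ succeeds, then $\tau$ is $g$-sheltered at $v$.

This coin fails with probability at most $e^{-\beta m/2}$. Indeed, either $\theta>m/2$, or $\theta=2^{3\ell}$. In the second case $\beta\theta\ge4^\ell/(10\ell)\ge1$, and the coin never fails.

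Let $Z$ be the product, over significant rounds, of $e^{\beta m/2}$ times the indicator that this coin fails. Each factor has conditional expectation at most 1, so $\mathbb EZ\le1$. On the event in the statement, $Z\ge e^{\beta y/2}$. Markov's inequality concludes the proof. □

For $Q\in\Sigma$, consider its segments that are not $g$-sheltered at $v$. Let $\mathcal U_{v,g}(Q)$ consist of those whose windows are maximal under inclusion. These windows are disjoint, so $\|\mathcal U_{v,g}(Q)\|\le|Q|$.

**Lemma 4.1.3.** *For every $v$, every $Q\in\Sigma$ and every $g<\ell$,*
$$\mathbb E\sum_{\tau\in\mathcal U_{v,g}(Q)}m_v(\tau)\,|\tau|=O(2^g\ell^2)\,|Q|.$$

*Proof.* Let $\beta=\beta_{g+1}$ and $y_0=(2/\beta)\ln L$. For a segment $\tau$, let $X_\tau=\max\{0,m_v(\tau)-1-y_0\}$ if $\tau$ is not $g$-sheltered at $v$, and let $X_\tau=0$ otherwise. By Lemma 4.1.2,
$$\mathbb EX_\tau\le\int_{y_0}^\infty e^{-\beta y/2}\,dy=\frac2{\beta L}.$$
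The sum in the statement is at most $(1+y_0)|Q|+\sum_\tau X_\tau|\tau|$, where $\tau$ ranges over all segments of $Q$. These have total size at most $L|Q|$. The expectation is therefore at most $(1+y_0+2/\beta)|Q|=O(2^g\ell^2)|Q|$. □

## 4.2 Linking at One Scale

Fix the outcome of Algorithm 2. Let $Q$ be a piece of rank $g$ at $v$. For every $\delta$-segment of $Q$ that is not $g$-sheltered at $v$, we call its first point a *$\delta$-site* of $v$, and say that this site *belongs to* $Q$. Let $Y_v^\delta$ be the set of $\delta$-sites of $v$.

A site may be near sites of many different ancestors, and we cannot afford an edge to each of them. We select a few by random shifts. For each node $t$, draw an independent integer $\xi'_t\ge0$ with $\Pr[\xi'_t\ge j]=2^{-j}$, and set $\xi_t=\min\{\xi'_t,2\ell\}$. For a fixed scale $\delta$, the *score* of $t$ at a point $x$ is
$$f_t(x)=\xi_t-\frac{d(x,Y_t^\delta)}{R\delta},$$
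or $-\infty$ if $Y_t^\delta$ is empty. A $\delta$-site $y$ of $v$ has a *link* to a nearest $\delta$-site of $t\prec v$ whenever
$$f_t(y)\ge\max\Big\{0,\ \max_{t'\prec t}f_{t'}(y)\Big\}-2.\tag{4.2}$$
A link records that two sites should be connected. We will not buy an edge for every link.

**Lemma 4.2.1.** *(a) Every link at scale $\delta$ has length at most $\lambda\delta$. The expected number of links leaving any given site is $O(\ell)$.*

*(b) Let $y,y'$ be $\delta$-sites of nodes $u\prec u'$, with $d(y,y')\le R\delta$. Then some node $t\preceq u$ has $\delta$-sites $x,x'$ with $d(x,x')\le2\lambda\delta$, such that $y$ is $x$ or has a link to $x$, and $y'$ has a link to $x'$.*

*Proof.* (a) A link requires $f_t(y)\ge-2$, so its length is at most $(2\ell+2)R\delta=\lambda\delta$.

To count the links, first use the shifts $\xi'_t$ in place of $\xi_t$. Reveal them from the root downwards, and let $\mu$ be the maximum of 0 and the scores at $y$ seen so far. Given the past, (4.2) holds exactly when $\xi'_t\ge j$, for some known integer $j\ge0$. Given that it holds, we have $\xi'_t\ge j+3$ with probability $1/8$, and then $\mu$ increases by at least 1.

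The final value of $\mu$ is at most the maximum of $K$ shifts, whose expectation is at most $\log K+2$. The expected number of links is thus at most $8(\log K+2)$. Truncation changes one of these shifts with probability at most $K2^{-2\ell}\le1/K$. Since a site has at most $K$ links, truncation adds at most 1 to the expectation.

(b) Choose $t\preceq u$ to maximize $f_t(y)$. Then $f_t(y)\ge f_u(y)=\xi_u\ge0$. If $t=u$, let $x=y$. Otherwise (4.2) holds, and we let $x$ be the target of the link. In both cases $d(y,x)\le2\ell R\delta$.

The scores of any node at $y$ and at $y'$ differ by at most 1. Hence (4.2) holds for $y'$ and $t$, and $f_t(y')\ge-1$. The target $x'$ of this link satisfies $d(y',x')\le(2\ell+1)R\delta$. It follows that $d(x,x')\le(4\ell+2)R\delta\le2\lambda\delta$. □

## 4.3 Buying the Edges

Only in step 3 below, we also allow scales $\delta>|Q|$. For such a scale, the unique $\delta$-segment of $Q$ consists of all its points.

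**Algorithm 3: Connect.** Run Algorithm 2 and compute the links. Then, at each node $v$, buy the following edges.

1. Buy the path of every piece at $v$.
2. Form a graph on the pieces at $v$, joining $Q$ and $Q'$ if $d(Q,Q')\le2\lambda\min\{|Q|,|Q'|\}$. For each edge of a spanning forest of this graph, buy a shortest edge between the two pieces.
3. Consider each piece $Q$ at $v$, each scale $\delta\le\Gamma|Q|$, and each $\delta$-segment $\tau$ of $Q$. If proper ancestors of $v$ have pieces of size at least $\delta$ within distance $\delta/L$ of $\tau$, buy a shortest edge from $\tau$ to one of them.
4. Consider each piece $Q$ at $v$ and each piece $Q'$ at a proper ancestor. Suppose that, for some $\delta>|Q'|/\Gamma$, a $\delta$-site belonging to $Q$ has a link to a site belonging to $Q'$. Then buy one shortest edge between $Q$ and $Q'$.

**Analysis.** We first establish connectivity and then bound the cost.

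**Lemma 4.3.1.** *For every node $v$, any two close pieces at nodes $\preceq v$ are connected by edges bought at nodes $\preceq v$.*

*Proof.* We use induction on the depth of $v$. Below, "connected" refers to the edges bought at nodes $\preceq v$. Each piece at such a node is itself connected, by step 1. We prove three claims.

*(i) In step 3 at a node $u\preceq v$, the segment $\tau$ is connected to every piece of size at least $\delta$ that lies at a proper ancestor of $u$ and within $\delta/L$ of $\tau$.*

Any two such pieces are at distance at most $\delta+2\delta/L$, so they are close. They are connected by the induction hypothesis, and step 3 connects $\tau$ to one of them.

*(ii) The two ends of every link leaving a site of a node $u\preceq v$ are connected.*

Let the link have scale $\delta$ and go from a site $y$ of $Q$ to a site of $Q'$. If $|Q'|<\Gamma\delta$, step 4 connects the two pieces. Otherwise, note that $d(y,Q')\le\lambda\delta\le\Gamma\delta/L$ and $\Gamma\delta\le\Gamma|Q|$. We can therefore apply (i) to the $\Gamma\delta$-segment of $Q$ containing $y$.

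*(iii) Let $x$ be a point of a piece $Q$ of rank $g$ at a node $u\preceq v$, and let $\delta\le|Q|$. Then $x$ is connected to a $\delta$-site of some node $\preceq u$ that lies within distance $(2(\ell-g)+1)\delta$ of $x$.*

We use downward induction on $g$. If the $\delta$-segment containing $x$ is not $g$-sheltered at $u$, its own site will do. This is always the case when $g=\ell$. Otherwise, a proper ancestor of $u$ has a piece of higher rank and of size at least $\delta$ within $\delta/L$ of the segment. By (i), this piece is connected to $x$. It has a point within $2\delta$ of $x$, and we apply the induction hypothesis to that point.

Now let $Q,Q'$ be close pieces at nodes $\preceq v$, and let $\delta=\min\{|Q|,|Q'|\}$. Apply (iii) to a closest pair of their points. We find that $Q$ and $Q'$ are connected to $\delta$-sites $y$ and $y'$ of nodes $\preceq v$, with
$$d(y,y')\le24\delta+2(2\ell+1)\delta=R\delta.$$
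Step 2 connects any two $\delta$-sites of the same node that are at distance at most $2\lambda\delta$, because they belong to pieces of size at least $\delta$. If $y$ and $y'$ are sites of the same node, we are done. Otherwise, Lemma 4.2.1(b) and (ii) connect them to two sites to which this observation applies. □

**Lemma 4.3.2.** *The edges bought at $v$ have expected total length $O(\ell^5)\,\|\mathcal P_v\|$.*

*Proof.* We charge the edges to the pieces at $v$.

Step 1 costs at most $|Q|$ per piece. In step 2, root the spanning forest and charge each edge to its lower end. Each piece $Q$ is charged at most $2\lambda|Q|$. In step 3, each of the at most $L$ scales $\delta\le|Q|$ costs at most $|Q|/L$. The larger scales together cost at most $2\Gamma|Q|/L\le12\lambda|Q|$. Thus the first three steps cost $O(\lambda)|Q|$ per piece.

For step 4, condition on the pieces at $v$ and their ranks. These depend only on the coins of $v$, so Lemma 4.1.3 still applies. Fix a piece $Q$ of rank $g$ at $v$.

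Suppose first that $g=\ell$. We simply pay for all links leaving $Q$. At each scale $\delta$ it has at most $|Q|/\delta$ sites. By Lemma 4.2.1(a), the expected cost is $O(\lambda\ell L)|Q|$.

Suppose now that $g<\ell$. For each edge bought from $Q$ to a piece $Q'$, fix one link that caused it, of scale $\delta$ say. Then
$$|Q'|/\Gamma<\delta\le|Q'|,$$
and the edge has length at most $\lambda\delta$. The link starts in a $\delta$-segment that is not $g$-sheltered at $v$, and this segment lies inside some $\tau\in\mathcal U_{v,g}(Q)$. We distinguish two cases.

- **$|Q'|\le|\tau|/\Gamma$.** Since $d(\tau,Q')\le\lambda\delta\le\lambda|Q'|$, the piece $Q'$ is a hair of $\tau$. Only one edge is bought from $Q$ to $Q'$. Hence these edges have total length at most $\lambda\sum_{\tau\in\mathcal U_{v,g}(Q)}m_v(\tau)|\tau|$. By Lemma 4.1.3, this is $O(\lambda2^g\ell^2)|Q|$ in expectation.
- **$|Q'|>|\tau|/\Gamma$.** Then $|\tau|/\Gamma^2<\delta\le|\tau|$, which leaves $2\log\Gamma=O(\ell)$ scales. At each of them, $\tau$ contains at most $|\tau|/\delta$ sites. The sites and the family $\mathcal U_{v,g}(Q)$ do not depend on the shifts. By Lemma 4.2.1(a), these edges have expected total length $O(\lambda\ell^2)\|\mathcal U_{v,g}(Q)\|=O(\lambda\ell^2)|Q|$.

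Finally, we sum over the ranks using Lemma 4.1.1. Since $L\le2^\ell$, the expected total length is at most
$$\|\mathcal P_v\|\Big(O(\lambda)+2^{-\ell}\,O(\lambda\ell L)+\sum_{g<\ell}2^{-g}\,O(\lambda2^g\ell^2)\Big)=O(\lambda\ell^3)\,\|\mathcal P_v\|.$$
The lemma follows because $\lambda=O(\ell^2)$. □

The two lemmas give the main result of this chapter.

**Theorem 4.3.3.** *Suppose that the sizes of the input pieces lie among $L$ consecutive scales. Algorithm 3 runs in polynomial time and has expected cost $O(\ell^5)\sum_vw(v)\|\mathcal P_v\|$. For every node $v$, the edges bought at nodes $\preceq v$ connect each piece at these nodes internally, and connect any two close pieces at these nodes.*

# 5 Steiner Forest Leasing

It remains to combine the two phases.

**Algorithm.** Compute a cover with Algorithm 1. For each integer $j\ge0$, let *band* $j$ consist of the pieces with sizes in $[2^{jb},2^{(j+2)b})$. This range contains $2b=L$ scales. Run Algorithm 3 separately on each nonempty band, and buy all the edges that it selects.

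**Theorem 5.1.** *The algorithm runs in polynomial time and always returns a feasible solution to Hierarchical Steiner Forest. Its expected cost is $O(\ell^8)\cdot\mathrm{OPT}$.*

*Proof.* Every piece lies in at most two bands, so the cost bound follows from Theorems 3.3.2 and 4.3.3.

For feasibility, fix $\{s,s'\}\in D_v$, and let $\Delta$ be the largest scale with $\Delta\le d(s,s')$. For each scale $\delta\le\Delta$, let $Q_\delta$ and $Q'_\delta$ be pieces of the cover that serve the requirements $(v,s,\delta)$ and $(v,s',\delta)$. All these pieces lie at nodes $\preceq v$.

For $\delta<\Delta$, we have $d(Q_\delta,Q_{2\delta})\le8\delta+16\delta=24\delta$, and both sizes lie in $[\delta,2n\delta]$. The two pieces are therefore close. Since $2n\le2^b$, they also lie in a common band. By Theorem 4.3.3 they are connected, and the same holds for $Q'_\delta$ and $Q'_{2\delta}$.

Similarly, $d(Q_\Delta,Q'_\Delta)\le8\Delta+2\Delta+8\Delta$, and both sizes lie in $[\Delta,n\Delta]$. These two pieces are connected as well.

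Finally, $Q_1$ is within distance 8 of $s$. Distinct points are farther apart than this, so $Q_1$ contains $s$. Likewise, $Q'_1$ contains $s'$. Hence the edges bought at nodes $\preceq v$ connect $s$ and $s'$. □

By Section 2.2, both of our problems yield a forest $\mathcal T$ of height at most $K$ and of size polynomial in the input size $N$. By Lemma 2.3.1, we may also reduce the height to $O(\log N)$, which gives $\ell=O(\log\log N)$. We obtain our main theorem.

**Theorem 5.2.** *Consider either of the following problems on $n\ge4$ vertices, with input size $N$:*

- *offline Steiner Forest Leasing with $K$ lease types and uniform costs $c_k\,d(e)$;*
- *$K$-stage stochastic Steiner Forest with an explicit scenario tree and costs $\sigma_v\,d(e)$.*

*There is a random*ized *polynomial-time algorithm that always returns a feasible solution, whose expected cost is at most*
$$O\Big(\min\big\{(\log K+\log\log n)^8,\ (\log\log N)^8\big\}\Big)$$
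*times the optimum.*

We have not optimized the exponent. The theorem also applies to Steiner Tree Leasing, although the $O(K)$ bound of [3] is better for small $K$, as is the constant of [10] for two stages. It remains open whether the $\log\log n$ term can be removed, and whether Steiner Forest Leasing has a constant-factor approximation. Our algorithm uses the whole forest $\mathcal T$, so it gives no new bound for online leasing or for scenario distributions accessible only by sampling.
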